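# The Energy Cost of Distance in Linear Framelet Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear framelet message passing avoids oversmoothing when its weights are positive semi-definite, because the Dirichlet energy then never decreases. We determine how much the energy must grow if such a network is also to connect distant nodes. For analytic filters that are positive at nonzero frequencies, a network that amplifies energy by at most $\Gamma$ has a Jacobian of norm $O(\Gamma/k)$ between nodes of bounded degree at distance $k$, whatever its depth and width. For the Haar filter pair we give matching constructions. On bounded-degree graphs, the least amplification that allows a Jacobian of norm one across $k$ hops is $e^{\Theta(k)}$ with shared weights and $e^{\Theta(\log k+k/d)}$ with layer-dependent weights of width $d$. In the latter case it is $\Theta(k)$ once $d\ge k^{1+\varepsilon}$.

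## 1 Introduction

A deep graph neural network should keep node features distinct, remain stable, and carry information over long distances. The first property is usually measured by the Dirichlet energy (Cai and Wang, 2020), and the last by the Jacobian between two nodes (Topping et al., 2022).

Liu, Zhou, Zhang and Wang (2023) proposed framelet message passing (FMP) with these goals in view. For linear layers with shared positive semi-definite weights of bounded trace, they proved that each layer multiplies the energy by a factor between $1$ and a constant. The resulting upper bound is exponential in the depth, as is their stability bound. Shrinking the weights improves both bounds, but it also stops the messages. We therefore ask how small the bounds can be made for a network that still connects nodes $k$ hops apart. We keep the linear layers and the positivity hypothesis, and allow any depth, any width and different weights in every layer.

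First, **bounded energy growth forces bounded range**. For analytic filters that are positive on $(0,2]$, the Jacobian between bounded-degree nodes at distance $k$ is $O(\Gamma/k)$, where $\Gamma$ is the end-to-end energy amplification.

Second, **the limitation is sharp, and width decides the cost**. For the Haar pair, the order $\Gamma/k$ is attained on cycles for all $\Gamma$ between a constant and $k^2$. The least amplification for a Jacobian of norm one across $k$ hops of a bounded-degree graph is as follows.

| Weights | Width | Least amplification |
|---|---|---|
| shared | any | $e^{\Theta(k)}$ |
| layer-dependent | any $d$ | $e^{\Theta(\log k+k/d)}$ |
| layer-dependent | $d\ge k^{1+\varepsilon}$ | $\Theta(k)$ |

The best stability constant is $\sqrt\Gamma$. It can thus be lowered from exponential in $k$ to order $\sqrt k$, and no further.

Third, **the cost comes from positivity of the weights**. With antisymmetric weights the energy is also non-decreasing, yet width three gives a Jacobian of norm at least $1/3$ at any prescribed distance on a long cycle, with $\Gamma$ arbitrarily close to $1$.

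Section 2 sets up the model, and Section 3 proves the limitations. Section 4 develops the tools for the constructions in Section 5. Section 6 combines the two sides. Section 7 discusses earlier work, and Section 8 concludes.

## 2 Energy and Sensitivity of Framelet Message Passing

Let $\mathcal G$ be a connected simple graph with $N\ge2$ nodes, adjacency matrix $\mathbf A$ and degree matrix $\mathbf D$. Put $\tilde d_u=1+\deg u$, $\tilde{\mathbf D}=\mathbf D+I$, and
$$\mathcal L=\tilde{\mathbf D}^{-1/2}(\mathbf D-\mathbf A)\tilde{\mathbf D}^{-1/2}.$$
Let $(\lambda_\ell,\varphi_\ell)$ be orthonormal eigenpairs of $\mathcal L$, with $0=\lambda_1<\lambda_2\le\dots\le\lambda_N<2$. Then $\varphi_1(u)^2=\tilde d_u/\sum_w\tilde d_w$. Also $\lambda_N\ge1/2$, since every diagonal entry of $\mathcal L$ is at least $1/2$. The Dirichlet energy of $X\in\mathbb R^{N\times d}$ is $E(X)=\operatorname{tr}(X^\top\mathcal LX)$.

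A *positive FMP* of width $d$ and depth $L$ is the network
$$X^{(t)}=X^{(t-1)}+\sum_{r=0}^K g_r(\mathcal L)X^{(t-1)}\Theta_{r,t},\qquad t=1,\dots,L,\tag{1}$$
where the $\Theta_{r,t}$ are real symmetric positive semi-definite matrices. The weights are *shared* if they do not depend on $t$. In Liu et al. (2023), $g_0$ is the low pass and $g_r$ is the $r$th high pass summed over the levels.

We assume throughout that **each $g_r$ extends holomorphically to a neighborhood of $[0,2]$ and is positive on $(0,2]$**. This covers Haar-type systems with any number of levels, and polynomial filters that are positive on $(0,2]$. It excludes filters that vanish on an interval. All constructions use the one-level *Haar pair*
$$g_0(\lambda)=\cos(\lambda/2),\qquad g_1(\lambda)=g(\lambda)=\sin(\lambda/2).$$

The network acts on the coefficient $X^\top\varphi_\ell$ by $U(\lambda_\ell)$, where
$$U=(I+H_L)\cdots(I+H_1),\qquad H_t(\lambda)=\sum_rg_r(\lambda)\Theta_{r,t}^\top.$$
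Hence the Jacobian of the output at $u$ with respect to the input at $v$ is
$$J_{uv}=\sum_\ell\varphi_\ell(u)\varphi_\ell(v)U(\lambda_\ell).\tag{2}$$
If $u$ and $v$ are at distance $k$, this sum vanishes when $U$ is replaced by a polynomial of degree less than $k$.

All matrix norms are operator norms. The *energy amplification* on $\mathcal G$, and over all graphs, is
$$\Gamma_{\mathcal G}=\sup_{E(X^{(0)})>0}\frac{E(X^{(L)})}{E(X^{(0)})}=\max_{\ell\ge2}\|U(\lambda_\ell)\|^2,\qquad \Gamma=\sup_{\mathcal G}\Gamma_{\mathcal G}=\max_{[0,2]}\|U\|^2.$$
For the last equality, note that the $m$-fold blow-up of an $n$-cycle has the eigenvalues $\frac{2m}{2m+1}(1-\cos\frac{2\pi j}n)$, and these are dense in $[0,2]$. Likewise, $\sqrt\Gamma$ is the best Lipschitz constant of (1) in the Frobenius norm that is valid on all graphs.

On an $N$-cycle the eigenvalues are $\lambda_c(2\pi j/N)$, where $\lambda_c(\theta)=\frac23(1-\cos\theta)$. For nodes at distance $k$, (2) is a Riemann sum, so
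$$J_{uv}\longrightarrow\widehat U(k):=\frac1\pi\int_0^\pi U(\lambda_c(\theta))\cos k\theta\,d\theta\qquad(N\to\infty).\tag{3}$$

We use the classical Jackson kernels (DeVore and Lorentz, 1993, Chapter 7). For every $n\ge1$ there is an even nonnegative trigonometric polynomial $\mathcal K_n$ of degree less than $n$ with
$$\int_{-\pi}^\pi\mathcal K_n=1,\qquad\int_{-\pi}^\pi t^2\mathcal K_n(t)\,dt\le Cn^{-2}.$$
The positive constants $c,C$, and those implicit in $\asymp$, depend only on the filters and on parameters declared fixed.

## 3 Range Limitation at Any Depth

### 3.1 Arbitrary Width

Positivity of the weights makes the inverse network a contraction, even at complex frequencies. This gives a regularity bound in which the depth does not appear.

**Lemma 1.** *There is $\delta>0$, depending only on the filters, with the following property. If $\lambda\in(0,2]$ and a positive FMP has $\|U(\lambda)\|\le R$, then $\|U(z)\|\le2R$ for all complex $z$ with $|z-\lambda|\le\delta\lambda/(4R)$.*

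**Proof.** Each $g_r(z)$ is a power of $z$ times a holomorphic function that is positive on $[0,2]$. For small $\delta$ we therefore have $\operatorname{Re}g_r\ge0$ on every disc $|z-\lambda|\le\delta\lambda$ with $\lambda\in(0,2]$. On such a disc,
$$\operatorname{Re}\langle(I+H_t(z))x,x\rangle\ge\|x\|^2\qquad(x\in\mathbb C^d).$$
So $F=U^{-1}$ is holomorphic there and $\|F\|\le1$. In particular $R\ge1$. By the Schwarz lemma,
$$\|F(z)-F(\lambda)\|\le\frac{2|z-\lambda|}{\delta\lambda}\le\frac1{2R}.$$
The least singular value of $F(\lambda)$ is at least $1/R$, so that of $F(z)$ is at least $1/(2R)$. ∎

The next lemma is a version of the spectral measure bounds of Lyons and Oveis Gharan (2018). We prove it in our normalization.

**Lemma 2.** *For every node $u$ and every $\lambda>0$, we have $\sum_{0<\lambda_\ell\le\lambda}\varphi_\ell(u)^2\le2\tilde d_u\sqrt\lambda$.*

**Proof.** Call the sum $\mu$, assume $\mu>0$, and put
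$$h=\mu^{-1/2}\tilde{\mathbf D}^{-1/2}\sum_{0<\lambda_\ell\le\lambda}\varphi_\ell(u)\varphi_\ell.$$
Then $h(u)=\sqrt{\mu/\tilde d_u}$ and $\|h\|\le1$. The squared differences of $h$ along the edges sum to at most $\lambda$. Since $\sum_w\tilde d_wh(w)=0$, some node has $h\le0$. Telescope $h_+^2$ along a simple path from $u$ to that node. Cauchy–Schwarz gives $h(u)^2\le\sqrt\lambda\cdot2\|h\|$. ∎

**Theorem 3 (Range limitation).** *For every positive FMP, every graph, and all nodes $u,v$ at distance $k\ge1$,*
$$\|J_{uv}-\varphi_1(u)\varphi_1(v)U(0)\|\le C\sqrt{\tilde d_u\tilde d_v}\,\frac{\Gamma_{\mathcal G}}k,\qquad\|J_{uv}\|\le C\sqrt{\tilde d_u\tilde d_v}\,\frac\Gamma k.$$

The first bound uses the amplification on the given graph only. It omits the zero frequency, which the energy does not measure.

**Proof.** Put $R=\sqrt{\Gamma_{\mathcal G}}\ge1$ and $D=\sqrt{\tilde d_u\tilde d_v}$. Write $\lambda_\ell=2-2\cos\theta_\ell$ with $\theta_\ell\in[0,\pi/2]$, so that $c\theta_\ell^2\le\lambda_\ell\le\theta_\ell^2$. Let $V(\theta)=U(2-2\cos\theta)$. By Lemma 1 there is $\eta=c/R\le1/8$ such that $\|V\|\le2R$ on the complex discs $|\theta-\theta_\ell|\le4\eta\theta_\ell$, $\ell\ge2$.

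In the variable $\log\theta$, take the indicator of the $\eta$-neighborhood of $\{\log\theta_\ell:\ell\ge2\}$ and mollify it at scale $\eta$. The resulting function $\chi$ takes values in $[0,1]$ and equals $1$ at these $\theta_\ell$. It is supported in the intervals $|\theta-\theta_\ell|\le3\eta\theta_\ell$, and $|\chi^{(j)}(\theta)|\le C(R/\theta)^j$ for $j\le2$. Extend $Y=\chi V$ from $[0,\pi]$ evenly and periodically. Cauchy's estimates give
$$\|Y\|\le2R,\qquad\|Y''(\theta)\|\le CR^3/\theta^2\quad(0<\theta<\pi).$$
For $0<\theta\le\pi/2$ it follows that
$$\|Y(\theta+t)+Y(\theta-t)-2Y(\theta)\|\le CR^3t^2/\theta^2.$$
Here we use the bound on $Y''$ when $|t|\le\theta/2$, and the bound on $Y$ otherwise. Thus $P=\mathcal K_k*Y$ satisfies $\|P\|\le2R$ and
$$\|U(\lambda_\ell)-P(\theta_\ell)\|\le CR\min\{1,(\theta_0/\theta_\ell)^2\}\qquad(\ell\ge2),$$
where $\theta_0=R/k$.

Since $P$ is a polynomial in $\lambda$ of degree less than $k$,
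$$\sum_{\ell\ge2}\varphi_\ell(u)\varphi_\ell(v)U(\lambda_\ell)=\sum_{\ell\ge2}\varphi_\ell(u)\varphi_\ell(v)\big(U(\lambda_\ell)-P(\theta_\ell)\big)-\varphi_1(u)\varphi_1(v)P(0).$$
By Lemma 2 and Cauchy–Schwarz, $\sum_{0<\theta_\ell\le\theta}|\varphi_\ell(u)\varphi_\ell(v)|\le2D\theta$. Integration by parts bounds the sum on the right by
$$CR\int_{\theta_0}^\infty2\theta_0^2\theta^{-3}\cdot2D\theta\,d\theta\le CDR^2/k.$$
Finally $|\varphi_1(u)\varphi_1(v)|\le D/k$, because $N>k$. This proves the first bound. The second follows from $\|U(0)\|\le\sqrt\Gamma\le\Gamma$. ∎

### 3.2 Bounded Width and Shared Weights

**Theorem 4.** *For a positive FMP of width $d$ and nodes at distance $k\ge1$ in any graph,*
$$\|J_{uv}\|\le C\,\Gamma_{\mathcal G}^{\,Cd}e^{-ck}.$$
*If the weights are shared, then $\|J_{uv}\|\le C\,\Gamma_{\mathcal G}^{\,C}e^{-ck}$ at every width.*

**Proof.** Fix a closed filled ellipse with foci $0$ and $2$ on which the filters are holomorphic. Choose $A\ge1$ such that $|g_r|\le A\min_{[1/2,2]}g_r$ on it for every $r$. By Cauchy–Schwarz,
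$$|\langle H_t(z)x,y\rangle|\le A\sum_rg_r(\lambda_N)\|\Theta_{r,t}^{1/2}x\|\|\Theta_{r,t}^{1/2}y\|\le A\|H_t(\lambda_N)\|\|x\|\|y\|.$$
Hence, on the ellipse,
$$\|U(z)\|\le\prod_t\big(1+\|H_t(\lambda_N)\|\big)^A\le\big(\det U(\lambda_N)\big)^A\le\Gamma_{\mathcal G}^{Ad/2}.$$
With shared weights the product equals $\|U(\lambda_N)\|^A\le\Gamma_{\mathcal G}^{A/2}$. The $j$th Chebyshev coefficient of $U$ on $[0,2]$ is at most $2e^{-cj}$ times the maximum of $\|U\|$ on the ellipse. Only the terms with $j\ge k$ contribute to (2), and $\sum_\ell|\varphi_\ell(u)\varphi_\ell(v)|\le1$. ∎

**Remark.** Theorems 3 and 4 also hold for the continuous scheme $\dot X=\sum_rg_r(\mathcal L)X\Theta_r(t)$ with continuous $\Theta_r(t)\succeq0$. Its Euler approximations are positive FMPs whose transfer functions converge uniformly on $[0,2]$.

## 4 Framelet Circuits

To attain Theorem 3, a network must produce an oscillating response with amplitude $\sqrt\Gamma$ at frequencies $\theta\approx\sqrt\Gamma/k$, although every layer is expansive. This section reduces the task to designing a linear recursion, and supplies the two parts of that recursion.

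### 4.1 From Circuits to Networks

A *circuit* is a linear system
$$y=A_{11}y+A_{12}h+f,\qquad h=g(\lambda)\,(A_{21}y+A_{22}h+e)\tag{4}$$
in unknowns $y\in\mathbb R^{D_1}$ and $h\in\mathbb R^{D_2}$, with forcing terms $f,e$. The real matrix $(A_{ij})$ is independent of $\lambda$ and strictly lower triangular in some ordering of the scalar unknowns.

**Lemma 5 (Realization).** *Fix $\kappa\ge1$. Let $\gamma,R\ge1$, and suppose that $W=A_{22}+A_{22}^\top+2\gamma I$ is positive definite. Suppose that $A_{11}$, $A_{12}W^{-1/2}$ and $W^{-1/2}A_{21}$ have norm at most $\kappa$, and that every solution of (4) with $\lambda\in[0,2]$ satisfies*
$$\|y\|+\|W^{1/2}h\|\le R\big(\|f\|+\|W^{-1/2}e\|\big).$$
*Then there is a positive FMP with the Haar pair, of width and depth $4D_1+D_2$, with weights of trace at most $C\gamma$ and with $\Gamma\le CR^2$. For $e=0$, every entry of the map $f\mapsto y$ equals $\mathbf a^\top(U(\lambda)-I)\mathbf b$ for constant vectors with $\|\mathbf a\|\|\mathbf b\|\le4$.*

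**Proof.** Replace the first equation of (4) by
$$y_r'=g_r\,(A_{11}y+A_{12}h+f_r'),\qquad y_r''=g_r\,(y_r'+f_r''),\qquad r=0,1,$$
where $y$ now abbreviates $y_0''+y_1''$. The tight frame identity $g_0^2+g_1^2=1$ shows that $(y,h)$ solves (4) with $f=\sum_r(g_r^2f_r'+g_rf_r'')$.

The new system has the form $\xi=Z(\mathcal N\xi+\eta)$. Here $\mathcal N$ is constant and strictly lower triangular in a suitable order, and $Z$ is diagonal with entries $z_j\in\{g_0,g_1\}$. Let $\mathcal R=(I-Z\mathcal N)^{-1}Z$ be its solution operator. Put $\mathcal W=\operatorname{diag}(I,W)$, where the second block corresponds to $h$. The hypotheses give $\|\mathcal W^{1/2}\mathcal R\mathcal W^{1/2}\|\le CR$.

Let
$$G=\mathcal N+\mathcal N^\top+\operatorname{diag}(\kappa'I,2\gamma I).$$
The matrix $\mathcal W^{-1/2}G\mathcal W^{-1/2}$ has diagonal blocks $\kappa'I+O(1)$ and $I$, and off-diagonal blocks of norm $O(1)$. For a large constant $\kappa'$ we get $\frac12\mathcal W\preceq G\preceq C\mathcal W$.

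Let $b_j$ be the columns of $B=G^{1/2}$, taken in the triangular order. Give layer $j$ the weight $b_jb_j^\top$ on the filter $z_j$ and weight zero on the other filter. Its trace is $G_{jj}\le C\gamma$. Starting from $x_0$, layer $j$ adds $\xi_jb_j$ to the state, where
$$\xi_j=z_j\Big(b_j^\top x_0+\sum_{i<j}G_{ji}\xi_i\Big).$$
Thus $\xi=\mathcal RBx_0$, and
$$U=I+B\mathcal RB.\tag{5}$$
It follows that $\|U\|\le CR$.

Finally take $f_0'=f_1'=f$ and $f_r''=0$. An entry of $f\mapsto y$ then equals $\mathbf a_0^\top\mathcal R\mathbf b_0$, where both vectors have norm $\sqrt2$ and vanish on the $h$-block. The vectors $\mathbf a=B^{-1}\mathbf a_0$ and $\mathbf b=B^{-1}\mathbf b_0$ have norm at most $2$. ∎

### 4.2 A Low-Frequency Link

The next circuit magnifies frequencies of order $1/T$ to order one, while its input and output gains stay bounded.

**Lemma 6.** *Fix $0<b<1$ and $b\le a<2$. Let $T\ge1$ and $\gamma=T^{1-b/a}$. There are real lower triangular matrices $Q,M$ of size at most $CT^{1/a}$, with $Q$ invertible, and vectors $\alpha,\beta$ of norm at most $1$, with the following properties.*

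*(i) The matrices $Q^2-\gamma I$ and $M$ are strictly lower triangular, and $\|Q^{-1}M\|\le C$. As quadratic forms, $W_0:=Q^2+(Q^2)^\top\asymp Q^\top Q\asymp QQ^\top$.*

*(ii) For $0\le g<1$, the solution of*
$$p=Qh+f,\qquad h=g\big((Q^2-\gamma I)h+Mp+e\big)$$
*satisfies $Qh=\Psi Q^{-1}(Mf+e)$, where $\|\Psi\|\le C\gamma$ and $\|\Psi\beta\|+\|\Psi^\top\alpha\|\le C$.*

*(iii) As a function of $\tau=Tg/(1-g)$, the number $x=\alpha^\top\Psi\beta$ satisfies $0\le x\le\frac12$ and $dx/d\tau\asymp(1+\tau)^{-2}$.*

**Proof.** Put $m=T^{1/a}$. Let $S$ be the lower shift matrix of size $m'=\lceil C_0m\rceil$, with $C_0$ chosen below. Identify vectors with polynomials of degree less than $m'$ in the Hardy space $H^2$ of the unit disc. For bounded holomorphic $\phi$, the matrix $\phi(S)$ is multiplication by $\phi$ followed by orthogonal projection. Hence $\|\phi(S)\|\le\sup|\phi|$, and the diagonal entries of $\phi(S)$ equal $\phi(0)$.

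Let
$$\omega(\zeta)=\frac1{m-(m-1)\zeta}.$$
On the closed disc, $\frac1{2m}\le|\omega|\le1$ and $|\arg\omega|<\pi/2$. Define
$$q=\sqrt T\,\omega^{b/2},\qquad Q=q(S),\qquad M=\frac{1+\gamma-T\omega^a-q^2}{q}(S).$$

(i) We have $q(0)^2=\gamma$ and $T\omega(0)^a=1$, which gives strict triangularity. Also $|q|^2\ge\gamma/2\ge1/2$ and $|q|^2\ge T|\omega|^a$, so $\|Q^{-1}M\|\le6$.

Put $\sigma=\cos(b\pi/2)$. For a real vector $w$, averaging over the unit circle gives
$$w^\top Q^2w=\int\operatorname{Re}(q^2)|w|^2\ge\sigma\int|q|^2|w|^2\ge\sigma\max\{\|Qw\|^2,\|Q^\top w\|^2\}.$$
The last step holds because $Qw$ and $Q^\top w$ are projections of $qw$ and $\bar qw$. Together with $w^\top Q^2w\le\|Qw\|\|Q^\top w\|$, this proves the comparisons.

(ii) Eliminating $p$ gives $h=g\big((I-T\omega^a(S))h+Mf+e\big)$. Hence the formula holds with
$$\Psi=\frac{\tau\omega^b}{1+\tau\omega^a}(S).$$
Since $|\arg\omega^a|\le a\pi/2<\pi$,
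$$|1+\tau\omega^a|\ge\cos(a\pi/4)\,(1+\tau|\omega|^a).\tag{6}$$
It follows that $\|\Psi\|\le C\sup|\omega|^{b-a}\le C\gamma$ and $\|\Psi\,\omega^a(S)\|\le C$. Put $\rho=1-1/m$ and
$$\xi=\sqrt{1-\rho^2}\,(1,\rho,\dots,\rho^{m'-1})^\top,\qquad\beta=\omega^a(S)\xi,\qquad\alpha=\varepsilon_0\,\omega^a(S)^\top\xi,$$
where $0<\varepsilon_0\le1$. This proves (ii).

(iii) We have $x(0)=0$ and $dx/d\tau=\varepsilon_0\,\xi^\top\phi_\tau(S)\xi$, where
$$\phi_\tau=\omega^{2a+b}(1+\tau\omega^a)^{-2}.$$
By (6), $\sup|\phi_\tau|\le C(1+\tau)^{-2}$. Since $\omega(\rho)=m/(2m-1)\in(\frac12,1]$, we also have $\phi_\tau(\rho)\ge2^{-5}(1+\tau)^{-2}$.

The vector $\xi$ lies within $\rho^{m'}\le e^{-C_0}$ of the normalized reproducing kernel of $H^2$ at $\rho$. Therefore
$$|\xi^\top\phi_\tau(S)\xi-\phi_\tau(\rho)|\le2e^{-C_0}\sup|\phi_\tau|.$$
A large $C_0$ gives the derivative estimate. A small $\varepsilon_0$ then gives $x\le\frac12$. ∎

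### 4.3 A Readout Polynomial

**Lemma 7.** *Let $k$ be an integer, $1\le s\le k$ and $T=(k/s)^2$. Let $x(\theta)$ be the number in Lemma 6(iii) at $g=g(\lambda_c(\theta))$. There are an integer $n\le Cs$ and a real polynomial $P$ of degree at most $n$ such that $|P|\le1$ on $[-1,1]$,*
$$|P(x)-P(x')|\le Cs|x-x'|\qquad(|x|\le\tfrac12,\ |x'|\le1),\tag{7}$$
*and*
$$\int_0^\pi P(x(\theta))\cos k\theta\,d\theta\ge c\,s/k.$$

**Proof.** Put $\theta_0=s/k\le1$. We have $\tau\asymp T\theta^2$ on $[0,\pi]$ and $d\tau/d\theta\asymp T\theta$ on $[0,2]$. By Lemma 6(iii), $x(\theta)$ is strictly increasing on $[0,\pi]$, and $dx/d\theta\asymp1/\theta_0$ on $[\theta_0,2\theta_0]$. Moreover $x(\pi)-x(\Lambda\theta_0)\le C\Lambda^{-2}$ whenever $\Lambda\ge1$ and $\Lambda\theta_0\le\pi$.

Let $w$ be the tent function of height one on $[\theta_0,2\theta_0]$. Define $F$ on $[-1,1]$ by
$$F(x(\theta))=w(\theta)\cos k\theta,$$
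and by zero outside the range of $x$. Then $|F|\le1$ and $F$ is $Cs$-Lipschitz. Since $k\theta_0\ge1$,
$$\int_0^\pi F(x(\theta))\cos k\theta\,d\theta=\int_0^\pi w(\theta)\cos^2k\theta\,d\theta\ge c\theta_0.$$

Define $P$ by $P\circ\cos=\mathcal K_n*(F\circ\cos)$. Then $|P|\le1$, $|P-F|\le Cs/n$, and $P\circ\cos$ is $Cs$-Lipschitz. This gives (7), because $|\arccos x-\arccos x'|\le C|x-x'|$ when $|x|\le\frac12$.

It remains to bound the integral of $(P-F)(x(\theta))\cos k\theta$. The part over $[0,\min(\pi,\Lambda\theta_0)]$ is at most $C\Lambda\theta_0s/n$ in absolute value. On the rest, integration by parts gives the bound
$$\frac Ck\Big(\frac sn+\frac s{\Lambda^2}\Big)=C\theta_0\Big(\frac1n+\frac1{\Lambda^2}\Big).$$
Choose first a large constant $\Lambda$, and then $n=\lceil C's\rceil$ with $C'$ large. The total error is then at most $c\theta_0/2$. ∎

## 5 Long-Range Framelet Message Passing

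### 5.1 Wide Networks

We run the Chebyshev recursion through about $s$ links, and amplify its input and its output by $\sqrt s$ each. The two amplifiers raise the response by a factor $s$ without changing the order of the bound on the whole network.

**Theorem 8.** *Fix $0<b<1$ and $b\le a<2$. Let $k$ be an integer, $1\le s\le k$, and $\gamma=(k/s)^{2-2b/a}$. There is a positive FMP with the Haar pair, of width and depth at most $Cs(k/s)^{2/a}$ and with weights of trace at most $C\gamma$, such that*
$$\Gamma\le C(s+\gamma)^2,\qquad\|\widehat U(k)\|\ge c\,s^2/k.$$

**Proof.** Apply Lemmas 6 and 7 with $T=(k/s)^2$. Let $\mathsf C_j$ be the Chebyshev polynomials of the second kind, defined by $\sum_j\mathsf C_j(x)t^j=(1-2xt+t^2)^{-1}$. They are orthonormal for the probability measure $d\mu=\frac2\pi\sqrt{1-x^2}\,dx$, and $|\mathsf C_j(x)|\le2$ for $|x|\le\frac12$. Write $P=\sum_{j=0}^nc_j\mathsf C_j$, so that $\sum c_j^2\le1$. Choose an integer $\ell\ge0$ with $\sqrt s\le2^\ell<2\sqrt s$.

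*The circuit.* With the forcing terms omitted, and with $y_{-1}=0$, the equations are
$$\begin{aligned}
&y^{\rm in}_0=0,\qquad y^{\rm in}_i=2y^{\rm in}_{i-1},\qquad y_0=y^{\rm in}_\ell,\\
&p_j=Qh_j,\qquad h_j=g\big((Q^2-\gamma I)h_j+Mp_j+Q\beta\,y_{j-1}\big),\\
&y_j=2\alpha^\top Qh_j-y_{j-2},\\
&y^{\rm out}_0=\sum_{j=0}^nc_jy_j,\qquad y^{\rm out}_i=2y^{\rm out}_{i-1},
\end{aligned}$$
for $1\le i\le\ell$ and $1\le j\le n$. The vectors $h_j$ form the unknown $h$ of (4), and all other unknowns form $y$.

Within link $j$, list the coordinates of $h_j$ and $p_j$ alternately, starting with $h_j$, and put $y_j$ last. This makes the system strictly triangular. The matrix $W$ is a direct sum of copies of $W_0$, so Lemma 6(i) gives the three norm conditions of Lemma 5 with a constant $\kappa$. There are at most $CsT^{1/a}$ scalar unknowns.

*The gain.* Take any forcing with $\|f\|+\|W^{-1/2}e\|\le1$. Let $f_{p_j}$, $f_j$ and $e_j$ be its components at $p_j$, $y_j$ and $h_j$. By Lemma 6,
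$$Qh_j=\Psi(\beta y_{j-1}+\tilde e_j),\qquad\tilde e_j=Q^{-1}(Mf_{p_j}+e_j),\qquad\sum_j\|\tilde e_j\|^2\le C.\tag{8}$$
Therefore $y_j=2xy_{j-1}-y_{j-2}+\tilde f_j$, where $\tilde f_j=f_j+2\alpha^\top\Psi\tilde e_j$ and $\sum_j\tilde f_j^2\le C$. Solving the recursion gives
$$y_j=\mathsf C_j(x)y_0+\sum_{l=1}^j\mathsf C_{j-l}(x)\tilde f_l.$$
Summing geometric series gives $\|y^{\rm in}\|+|y_0|\le C\sqrt s$. Hence $|y_j|\le C\sqrt s$ and $\sum_jy_j^2\le Cs^2$. By (8),
$$\sum_j\big(\|Qh_j\|^2+\|p_j\|^2\big)\le C(s+\gamma)^2.$$

Apart from its own forcing term, the readout equals
$$y^{\rm out}_0=P(x)y_0+\sum_{l=1}^nr_l\tilde f_l,\qquad r_l=\sum_{j=l}^nc_j\mathsf C_{j-l}(x).$$
Subtracting the generating functions at $x$ and $x'$ shows that
$$\sum_{l=1}^nr_l\,\mathsf C_{l-1}(x')=\frac{P(x)-P(x')}{2(x-x')}.$$
By orthonormality and Lemma 7,
$$\sum_lr_l^2\le C\int\min\{s,|x-x'|^{-1}\}^2\,d\mu(x')\le Cs.$$
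Thus $|y^{\rm out}_0|\le C\sqrt s$, and so $\|y^{\rm out}\|\le Cs$. Since $W_0\asymp Q^\top Q$, Lemma 5 applies with $R=C(s+\gamma)$.

*The response.* A unit forcing at $y_0^{\rm in}$ produces $y_\ell^{\rm out}=4^\ell P(x)$. By Lemma 5 this equals $\mathbf a^\top(U-I)\mathbf b$ with $\|\mathbf a\|\|\mathbf b\|\le4$. Lemma 7 now gives $4\|\widehat U(k)\|\ge c\,4^\ell s/k\ge cs^2/k$. ∎

### 5.2 Narrow Networks

When few channels are available, each must carry the signal over about $k/d$ hops.

**Theorem 9.** *For $d\ge4$ and $k\ge2$ there is a positive FMP with the Haar pair and width $d$ such that $\|\widehat U(k)\|\ge2$ and $\log\Gamma\le C(\log k+k/d)$.*

**Proof.** Let $n=\min\{k,\lfloor d/2\rfloor-1\}$. We use $n+1$ complex channels, identified with $2n+2$ real ones, and leave any other channels unchanged. Under this identification, Hermitian positive semi-definite matrices become real symmetric positive semi-definite matrices. Put $\nu=k/n$ and $s=\nu+C_1\log k$, with $C_1\ge2$ chosen below.

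*A polynomial for one step.* Let $\vartheta(z)$ be the inverse of $\theta\mapsto g(\lambda_c(\theta))$ near $z_*=\sin\frac13$. Fix $\delta>0$ so that $\vartheta$ is holomorphic on $|z-z_*|\le3\delta$ and the real diameter of this disc lies in $(0,\sin\frac23)$. The function $e^{i\nu\vartheta}$ is bounded by $e^{Cs}$ on the disc. It therefore has a Taylor polynomial $p$ of degree at most $Cs$ with
$$|p-e^{i\nu\vartheta}|\le e^{-s}\quad(|z-z_*|\le2\delta),\qquad|p|\le e^{C_2s}\quad(|z|\le2).$$

Put
$$I=[z_*-\delta,z_*+\delta],\qquad O=\{|1+z|\le1\}\cup\{z\in[0,1]:|z-z_*|\ge2\delta\}.$$
Mergelyan's theorem says that, on a compact set with connected complement, polynomials uniformly approximate every continuous function that is holomorphic in the interior. Apply it on $O\cup[0,1]$, with error $0.01$, to a function with values in $[0,0.97]$ that equals $0.97$ on $I$ and $0$ on $O$. Take real parts of the coefficients, subtract the value at $0$, and square. This gives a fixed real polynomial $\psi$ with
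$$\psi(0)=0,\qquad0\le\psi\le1\text{ on }[0,1],\qquad\psi\ge0.9\text{ on }I,\qquad|\psi|\le0.1\text{ on }O.$$

Let
$$\chi=\sum_{j=l}^{2l}\binom{2l}j\psi^j(1-\psi)^{2l-j}.$$
Then $0\le\chi\le1$ on $[0,1]$, $|\chi|\le0.44^l$ on $O$, and $1-\chi\le0.4^l$ on $I$. Choose $l\le Cs$ with $0.44^l\le e^{-(C_2+1)s}$, and put $f=\chi p$.

This polynomial has degree at most $Cs$ and vanishes at $0$. It satisfies $|f|\le e^{-s}$ on $O$ and $|f|\le1+e^{-s}$ on $[0,1]$. At $z=g(\lambda_c(\theta))$ with $\theta\in[0,\pi]$,
$$|f(z)-\chi(z)e^{i\nu\theta}|\le2e^{-s}.\tag{9}$$

*Realizing $f$ on two channels.* By the Fejér–Riesz theorem there is a polynomial $h$ of degree at most $\deg f$ with $|h|^2+|f|^2=1$ on $|1+z|=1$. Normalize it so that $h(0)=1$. Regard $V=(h,f)^\top$ as a polynomial in $w=1+z$.

If $V$ is nonconstant, its leading and constant coefficients are orthogonal, because $\|V\|=1$ on $|w|=1$. Let $\Pi$ be the orthogonal projection onto the span of the leading coefficient. Then $(I-\Pi+w^{-1}\Pi)V$ is a polynomial of lower degree, again of unit norm on the circle, with the same value at $w=1$. By induction, $V$ is the first column of a product $\mathsf M(z)$ of at most $Cs$ factors $I+z\Pi$. At $z=g(\lambda)$ these factors are positive FMP layers, and $\|\mathsf M\|\le2^{Cs}$.

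*The network.* Apply $\mathsf M$ successively to the channel pairs $(0,1),(1,2),\dots,(n-1,n)$. The entry from channel $0$ to channel $n$ is $f^n$. Every nonzero entry is a power $f^j$ with $0\le j\le n$, times at most two entries of $\mathsf M$. Since $(1+e^{-s})^n\le2$, the norm is at most $2(n+1)2^{Cs}$.

Append $j_0$ layers equal to $(1+g)I$. By (9), $\operatorname{Re}f^n=\chi^n\cos k\theta+O(ne^{-s})$. Also $\chi^n\ge\frac12$ on $I$. Hence
$$\|\widehat U(k)\|\ge c(1+z_*-\delta)^{j_0}-C2^{j_0}k^{1-C_1}.$$
Choose the constant $j_0$, and then $C_1$, so that this is at least $2$. Then $\log\Gamma\le Cs\le C(\log k+k/d)$. ∎

### 5.3 Shared Weights

**Proposition 10.** *For every $k,d\ge1$ there is a positive FMP with the Haar pair, width $d$ and shared weights, such that $\log\Gamma\le Ck$ and $\|\widehat U(j)\|\ge2$ for some $j\ge k$.*

**Proof.** Take $\Theta_0=0$ and $\Theta_1=I$. Then $\Gamma\le4^L$ and $U(\lambda_c(\theta))=w(\theta)^LI$, where $w(\theta)=1+\sin\frac{1-\cos\theta}3$. The maximum of $w$ on the real line is $w_0=w(\pi)>1$. Let $A$ bound $|w|$ on $|\operatorname{Im}\theta|\le1$. Fix $y\in(0,\frac12)$ so small that $A^{2y}\le w_0$. Then $w_1:=w(\pi+iy)>w_0$.

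Suppose that $\|\widehat U(j)\|<2$ for all $j\ge k$. We also have $\|\widehat U(j)\|\le A^Le^{-j}$. A geometric mean of the two bounds gives $\|\widehat U(j)\|\le2w_0^Le^{-2yj}$ for $j\ge k$. Evaluating the Fourier series of $w^L$ at $\pi+iy$ yields
$$w_1^L\le(2ke^{ky}+C)\,w_0^L.$$
This fails when $L$ is a large constant multiple of $k$. ∎

## 6 Optimal Energy Amplification

Fix a degree bound $\Delta\ge2$ and use the Haar pair. Call a positive FMP *$k$-reaching* if $\|J_{uv}\|\ge1$ for some nodes at distance at least $k$ in some graph of maximum degree at most $\Delta$. Let $\Gamma^*(k,d)$ be the infimum of $\Gamma$ over the $k$-reaching networks of width $d$ and arbitrary depth. Define $\Gamma^*_{\rm shared}(k,d)$ in the same way for shared weights.

**Theorem 11 (Energy cost of distance).** *Fix $\Delta\ge2$ and $\varepsilon>0$. For all sufficiently large $k$, uniformly in $d\ge1$,*
$$\log\Gamma^*_{\rm shared}(k,d)\asymp k,\qquad\log\Gamma^*(k,d)\asymp\log k+\frac kd,$$
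*and*
$$\Gamma^*(k,d)\asymp k\qquad\text{if }d\ge k^{1+\varepsilon}.$$
*Moreover, let $C\le\Gamma_0\le k^2$. Over all positive FMPs with the Haar pair and $\Gamma\le\Gamma_0$, and all nodes at distance $k$ in graphs of maximum degree at most $\Delta$,*
$$\sup\|J_{uv}\|\asymp\Gamma_0/k.$$

**Proof.** For a $k$-reaching network and large $k$, Theorem 3 gives $\Gamma\ge ck$. Theorem 4 gives $\log\Gamma\ge ck/d$, and $\log\Gamma\ge ck$ when the weights are shared.

By (3), a network with $\|\widehat U(j)\|\ge2$ for some $j\ge k$ is $k$-reaching. The two logarithmic upper bounds therefore follow from Proposition 10 and Theorem 9. Proposition 10 also covers $d\le3$.

For $d\ge k^{1+\varepsilon}$, apply Theorem 8 with $b=1/(1+\varepsilon)$, $a=2b$ and $s=C'\sqrt k$. Take $C'\ge1$ large enough that $\|\widehat U(k)\|\ge2$. Then $\gamma=k/s\le\sqrt k$, so $\Gamma\le Ck$. The width is at most $Ck^{1+\varepsilon/2}\le d$, and we pad it with unused channels.

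For the last assertion, the upper bound is Theorem 3. The lower bound follows from (3) and Theorem 8 with $a=b=\frac12$ and $s=c\sqrt{\Gamma_0}$, for which $\gamma=1$. ∎

**Remark.** The networks of nearly linear width above use weights of trace $O(\sqrt k)$. The choice $a=b=\frac12$ also gives $k$-reaching networks with $\Gamma=O(k)$. Their traces are bounded by an absolute constant, and their width is $O(k^{5/2})$.

Positivity of the weights cannot be weakened to monotonicity of the energy. We show this with the Lie-algebraic argument of ensemble control (Li and Khaneja, 2006).

**Proposition 12.** *For every $k\ge1$ and $\varepsilon>0$ there is a network (1) of width $3$, with the Haar pair and antisymmetric layer-dependent weights, whose energy never decreases and which satisfies $\Gamma\le1+\varepsilon$ and $\|\widehat U(k)\|>\frac13$.*

**Proof.** For antisymmetric $H$ we have $\|(I+H)x\|^2=\|x\|^2+\|Hx\|^2$, so the energy never decreases.

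Let $\mathfrak g$ be the set of continuous maps $Y:[0,2]\to\mathfrak{so}(3)$ such that, for every real $t$, $e^{tY}$ is a uniform limit of transfer functions of such networks. The Lie product and commutator formulas show that $\mathfrak g$ is a closed Lie algebra. By Euler approximation it contains $g_0Y_0$ for every constant $Y_0\in\mathfrak{so}(3)$. Since $[\mathfrak{so}(3),\mathfrak{so}(3)]=\mathfrak{so}(3)$, it contains $g_0^jY_0$ for all $j\ge1$. The filter $g_0$ is injective and has no zero on $[0,2]$. By the Stone–Weierstrass theorem, $\mathfrak g$ contains every continuous $Y$.

We can therefore approximate a continuous family of rotations about a fixed axis whose angle at $\lambda_c(\theta)$ is $k\theta$ for $\theta\in[0,\pi]$. This family has norm $1$. One of its entries is $\cos k\theta$, whose coefficient in (3) is $\frac12$. ∎

## 7 Related Work

### 7.1 Energy of Framelet Networks

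The model and the monotonicity of its energy are due to Liu et al. (2023). Di Giovanni et al. (2023b) and Han et al. (2022) study which frequencies dominate graph and framelet convolutions with symmetric weights at large depth. Jiang et al. (2024) address oversmoothing, over-squashing and stability through framelet scattering. Our question concerns the least amplification compatible with a prescribed range, optimized over all depths and weights.

### 7.2 Sensitivity and Over-squashing

Topping et al. (2022) and Di Giovanni et al. (2023a) bound node Jacobians by powers of a message passing matrix. The latter bound carries a per-layer constant raised to the depth. Those authors also conjecture that bounded width and Lipschitz regularity impose a range that no depth can overcome. Theorems 3 and 4 are statements of this type for positive FMP, under an end-to-end bound. They do not settle the conjecture for nonlinear networks.

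The closest trade-off between energy and sensitivity is that of Shao et al. (2023), who compare the energies of two multiscale spectral models through upper bounds on their sensitivity. To our knowledge, earlier work gives neither the depth- and width-free bound of Theorem 3 nor the optimal orders in Theorem 11. Antisymmetric weights were proposed for long-range propagation by Gravina et al. (2023), and for spectral filters by Hariri et al. (2025).

### 7.3 Matrix Functions and Factorizations

Deducing decay of matrix entries from polynomial approximation goes back to Demko, Moss and Smith (1984) and Benzi and Golub (1999). Theorem 4 combines that method with a determinant bound. For Theorem 3, neither the network nor its inverse has bounded bandwidth, and Lemma 1 supplies the missing regularity.

Identity (5) is a form of the compact WY representation of a product of rank-one updates (Schreiber and Van Loan, 1989). The numbers $r_l$ in Theorem 8 are those of Clenshaw's summation algorithm. The degree reduction in Theorem 9 is the standard factorization of lossless filters (Vaidyanathan, 1993).

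## 8 Conclusion

For linear FMP with positive semi-definite weights and the filters considered here, the energy and stability bounds cannot be made independent of the range on bounded-degree graphs. With the Haar pair, shared weights require exponential amplification. Layer-dependent weights and nearly linear width reduce it to order $k$, which is optimal. We have not treated nonlinear activations or filters that vanish on an interval, and the matching constructions are for the discrete scheme only.
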